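# Almost All Complex Solutions of an Even-Order Non-Homogeneous $\mathcal M$-Tensor Equation Can Be Positive

Claude

*Autonomous unpublished manuscript*

**Abstract:** We count the positive solutions of non-homogeneous multi-linear equations with $\mathcal M$-tensors, a nonsingular leading $\mathcal M$-tensor of order $m\ge3$ and dimension $n$, and a positive right-hand side. The positive solution has been stated to be unique. We show that the correct bound is close to the Bézout number $(m-1)^n$, which counts all complex solutions. For even $m$ there are equations with at least $(m-1)^n-(m-2)^n$ positive solutions, which is asymptotically optimal as $n\to\infty$. For all $m\ge3$ and $n\ge4$, the Bézout number is attained up to a factor of at most 16, and this factor tends to 1 as $m\to\infty$. For symmetric tensors, uniqueness holds when $m=3$, while every $m\ge4$ allows exponentially many positive solutions. Finally, for even $m$, the forward splitting methods can need doubly exponentially many steps in $n$, even when the positive solution is unique.

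**Key words:** *non-homogeneous multi-linear systems, $\mathcal M$-tensors, positive solutions, Bézout bound, splitting methods*

**Mathematics Subject Classification:** *15A69, 14P05, 65H10*

## 1 Introduction

Tensor equations with sign constraints arise from discretized differential equations ([5, 7]) and from population models with higher-order interactions ([2, 4]). In these applications the solutions of interest are the positive ones.

Let $\mathbb R^{[k,n]}$ be the set of real tensors of order $k$ and dimension $n$. For $\mathcal A\in\mathbb R^{[k,n]}$, write
$$(\mathcal A\mathbf x^{k-1})_i=\sum_{i_2,\dots,i_k=1}^n\mathcal A_{ii_2\cdots i_k}x_{i_2}\cdots x_{i_k}.$$
A *$\mathcal Z$-tensor* has nonpositive off-diagonal entries. An *$\mathcal M$-tensor* has the form $s\mathcal I-\mathcal B$, where $\mathcal I$ is the identity tensor, $\mathcal B\ge0$, and $s$ is at least the spectral radius $\rho(\mathcal B)$. It is *nonsingular* if $s>\rho(\mathcal B)$. We use the following characterization.

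**Proposition 1.1** ([6])**.** *A $\mathcal Z$-tensor $\mathcal A\in\mathbb R^{[k,n]}$ is a nonsingular $\mathcal M$-tensor if and only if $\mathcal A\mathbf v^{k-1}>\mathbf 0$ for some $\mathbf v>\mathbf 0$.*

Our subject is the equation
$$\mathbf F(\mathbf x):=\mathcal A_m\mathbf x^{m-1}+\cdots+\mathcal A_3\mathbf x^2+\mathcal A_2\mathbf x-\mathbf b=\mathbf 0,\qquad m\ge3.\tag{1.1}$$
We call it an *$\mathcal M$-equation* if every $\mathcal A_k\in\mathbb R^{[k,n]}$ is an $\mathcal M$-tensor, $\mathcal A_m$ is nonsingular, and $\mathbf b>\mathbf 0$. Throughout, $d=m-1$ is its degree. A solution is *nondegenerate* if the Jacobian matrix is invertible there.

In 2016, Ding and Wei [7] proved that the homogeneous $\mathcal M$-equation $\mathcal A_m\mathbf x^{m-1}=\mathbf b$ has exactly one positive solution. In 2018, Yan et al. [11] studied the real solvability of non-homogeneous equations by degree theory. In 2022, Deng, Ding and Guo [5] proved that every $\mathcal M$-equation has a positive solution, and stated in their Theorem 2.6 that it is unique. They also introduced Jacobi-like, Gauss-Seidel-like and SOR-like methods, and proved local linear convergence under an extra inequality at the solution. In 2024, Cui et al. [4, Theorem 1] stated uniqueness whenever a single vector $\mathbf v>\mathbf 0$ satisfies $\mathcal A_k\mathbf v^{k-1}>\mathbf 0$ for all $k$. Both non-homogeneous uniqueness statements are false (Example 6.1 and Theorem 4.3).

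Examples with many solutions are known outside this class. C.-H. Guo [9, Example 1] gives a homogeneous equation with $2^{n/2}$ nonnegative solutions, but its right-hand side has zero entries. Çelik et al. [2, Proposition 4.8] note that without sign constraints all $d^n$ solutions can be positive, as for a decoupled system. A decoupled $\mathcal M$-equation, however, has only one positive solution.

Let $N(m,n)$ be the largest number of positive solutions of an $\mathcal M$-equation. We prove that $N(m,n)\le d^n$, and that
$$\frac{N(m,n)}{d^n}\ \ge\ \begin{cases}1-(1-1/d)^n,& m\text{ even},\ n\ge2,\\ (1-2/d)^2,& m\ge4,\ n\ge4,\\ 1/16,& m=3,\ n\ge4.\end{cases}\tag{1.2}$$
All coefficient tensors in the equations giving (1.2) are nonsingular $\mathcal M$-tensors. The constructions rest on one observation: tensors of different orders can be triangular with respect to different orderings of the unknowns.

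The paper is arranged in the following way. Section 2 gives the upper bound and a perturbation lemma, and Section 3 proves (1.2). We treat symmetric systems in Section 4 and the worst-case convergence rate of splitting methods in Section 5. Two explicit examples appear in Section 6, and Section 7 lists what remains open.

## 2 Existence and Finiteness of Positive Solutions

The first lemma is the existence argument of [5], in the form that we need.

**Lemma 2.1.** *Let $\mathcal A_2,\dots,\mathcal A_{m-1}$ be $\mathcal Z$-tensors, $\mathcal A_m$ a nonsingular $\mathcal M$-tensor, and $\mathbf b>\mathbf 0$. Then (1.1) has a positive solution $\mathbf x_*$ such that $\mathbf x_*\le\mathbf y$ whenever $\mathbf y\ge\mathbf 0$ and $\mathbf F(\mathbf y)\ge\mathbf 0$.*

*Proof.* Write $\mathcal A_k=s\mathcal I-\mathcal B_k$ with $s>0$ and $\mathcal B_k\ge0$. Put $\varphi(t)=s(t+\cdots+t^d)$ for $t\ge0$, and
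$$T(\mathbf x)_i=\varphi^{-1}\Big(b_i+\sum_k(\mathcal B_k\mathbf x^{k-1})_i\Big).$$
The map $T$ is continuous and increasing on $\mathbb R^n_+$, and $T(\mathbf 0)>\mathbf 0$. The inequality $\mathbf F(\mathbf y)\ge\mathbf 0$ is equivalent to $T(\mathbf y)\le\mathbf y$. It holds for a large multiple of the vector that Proposition 1.1 gives for $\mathcal A_m$. The iterates $T^l(\mathbf 0)$ increase and stay below every such $\mathbf y$, and their limit is the required solution. □

We call $\mathbf x_*$ the *least positive solution*.

A $\mathcal Z$-tensor $\mathcal A$ will be called *acyclic* if its diagonal is nonnegative and the unknowns can be ordered so that each $(\mathcal A\mathbf x^{k-1})_i$ involves only $x_i$ and unknowns preceding $x_i$.

**Lemma 2.2.** *An acyclic tensor with positive diagonal is a nonsingular $\mathcal M$-tensor. Moreover, suppose that each $\mathcal A_k$ is acyclic, with an ordering that may depend on $k$, that $\mathbf b\ge\mathbf 0$, and that (1.1) has $K$ nondegenerate positive solutions. Then some $\mathcal M$-equation of the same order and dimension, with all its $\mathcal M$-tensors nonsingular, has at least $K$ nondegenerate positive solutions.*

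*Proof.* Number the unknowns according to the ordering, and take $v_i=R^i$ with $R\ge1$. At $\mathbf v$, every off-diagonal monomial in row $i$ is at most $v_i^{k-1}/R$. So $\mathcal A\mathbf v^{k-1}>\mathbf 0$ for large $R$, and Proposition 1.1 gives the first claim.

For the second claim, replace each $\mathcal A_k$ by $\mathcal A_k+\varepsilon\mathcal I$ and $\mathbf b$ by $\mathbf b+\varepsilon\mathbf 1$, where $\mathbf 1=[1,\dots,1]^\top$. The $K$ solutions persist for small $\varepsilon>0$ by the implicit function theorem. □

We specify tensors through polynomials: the terms of degree $k-1$ in the $i$th equation form row $i$ of $\mathcal A_k$. Acyclicity is therefore checked one degree at a time.

**Theorem 2.3.** *An $\mathcal M$-equation has exactly $d^n$ complex solutions, counted with multiplicity. In particular, $N(m,n)\le d^n$.*

*Proof.* Take $\mathbf v>\mathbf 0$ with $\mathcal A_m\mathbf v^d>\mathbf 0$. For $\mathbf z\in\mathbb C^n\setminus\{\mathbf 0\}$, let $\lambda=\max_j|z_j|/v_j$ be attained at $j=i$. The triangle inequality gives
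$$|(\mathcal A_m\mathbf z^d)_i|\ge\lambda^d(\mathcal A_m\mathbf v^d)_i>0.$$
Hence the homogenized system has no zero on the hyperplane at infinity. A projective variety of positive dimension meets every hyperplane, so the solution set is finite. Bézout's theorem (see [3]) gives the count. □

## 3 Construction of Equations with Many Positive Solutions

We begin with even $m$, so that $d\ge3$ is odd. Put $c_j(w)=w$ for odd $j<d$, and $c_j(w)=1$ for all other $j\in\{0,\dots,d\}$. Define
$$q_\varepsilon(t,w)=\sum_{j=0}^d(-1)^j\varepsilon^{j(j-1)/2}c_j(w)\,t^{d-j},\qquad\varepsilon>0.$$
For example, $q_\varepsilon=t^3-wt^2+\varepsilon t-\varepsilon^3$ when $d=3$. The next lemma separates the roots by a rescaling familiar from Viro's method (see [10]).

**Lemma 3.1.** *For each $a\in\{0,\dots,d-1\}$, the expression $q_\varepsilon(\varepsilon^as,w)$ is a power of $\varepsilon$ times a polynomial $Q_a(s,w,\varepsilon)$ satisfying*
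$$Q_a(s,w,0)=(-1)^as^{d-a-1}\big(c_a(w)s-c_{a+1}(w)\big).\tag{3.1}$$
*For fixed $w>0$ and all small $\varepsilon$, the polynomial $q_\varepsilon(\cdot,w)$ has $d$ simple positive roots. The polynomial $q_\varepsilon(\cdot,0)$ has one positive root, and it is simple.*

*Proof.* After the substitution, the exponent of $\varepsilon$ in the $j$th term is
$$\frac{j(j-1)}2+a(d-j)=\frac{a(a-1)}2+a(d-a)+\frac{(j-a)(j-a-1)}2.$$
The last summand is a nonnegative integer that vanishes exactly for $j=a$ and $j=a+1$. This proves (3.1).

For $w>0$, the simple positive root of (3.1) persists for small $\varepsilon$. It gives a root of $q_\varepsilon(\cdot,w)$ of exact order $\varepsilon^a$. These $d$ roots are distinct, hence simple. Finally, $q_\varepsilon(\cdot,0)$ is monic, has a negative constant term, and has no other negative coefficient. □

**Theorem 3.2.** *If $m\ge4$ is even and $n\ge2$, then $N(m,n)\ge(m-1)^n-(m-2)^n$.*

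*Proof.* Fix $\delta>0$ such that $q_\delta(\cdot,K)$ has $d$ simple positive roots for each $K=1,\dots,n-1$. Consider the system
$$\begin{cases}q_\delta\Big(x_1,\dfrac{x_2+\cdots+x_n}{x_1}\Big)=0,\\[2mm] q_\varepsilon(x_i,x_1)=0,\qquad i=2,\dots,n.\end{cases}\tag{3.2}$$
Since $w$ multiplies only $t^2,t^4,\dots,t^{d-1}$ in $q$, these are polynomial equations of degree $d$. Their diagonal coefficients are nonnegative, and all their other coefficients are nonpositive.

The off-diagonal monomials of the first equation are $x_1^{d-j-1}x_i$ with $j<d$ odd, and they have even degree. Those of the $i$th equation, $i\ge2$, are $x_1x_i^{d-j}$ with $j<d$ odd, and they have odd degree. Every coefficient tensor is therefore acyclic: place $x_1$ last in even degrees and first in odd degrees. By Lemma 2.2, it suffices to count nondegenerate positive solutions of (3.2).

Fix $\mathbf a=(a_2,\dots,a_n)\in\{0,\dots,d-1\}^{n-1}$, and let $K$ be the number of its zero entries. Substitute $x_i=\varepsilon^{a_i}s_i$ for $i\ge2$, and remove the powers of $\varepsilon$ as in Lemma 3.1. The resulting system in $(x_1,s_2,\dots,s_n)$ depends polynomially on $\varepsilon$. At $\varepsilon=0$ it reads
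$$q_\delta\Big(x_1,\frac1{x_1}\sum_{i:\,a_i=0}s_i\Big)=0,\qquad Q_{a_i}(s_i,x_1,0)=0\quad(i\ge2).$$
For $x_1>0$, the $i$th equation has the simple positive root $s_i=c_{a_i+1}(x_1)/c_{a_i}(x_1)$. This root equals $x_1$ when $a_i=0$. Eliminating the $s_i$ thus turns the first equation into $q_\delta(x_1,K)=0$. The limiting system consequently has $d$ nondegenerate positive solutions if $K\ge1$, and one if $K=0$.

By the implicit function theorem, all these solutions persist for small $\varepsilon>0$. Solutions belonging to different vectors $\mathbf a$ are distinct, because $x_i$ has exact order $\varepsilon^{a_i}$. Exactly $(d-1)^{n-1}$ vectors have $K=0$, so the total is
$$d\big(d^{n-1}-(d-1)^{n-1}\big)+(d-1)^{n-1}=d^n-(d-1)^n.\qquad\square$$

This construction does not extend to even $d$. With the other unknowns fixed and positive, the $i$th equation is negative at $x_i=0$ and positive for large $x_i$. It therefore has at most $d-1$ positive roots when $d$ is even. In our second construction, each equation is solved for unknowns other than its own.

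**Lemma 3.3.** *Let $\alpha\ge1$ be an integer, and let $U\subset\mathbb R^2_{++}$ be an open neighborhood of $(1,1)$. There are polynomials $\Theta_1,\Theta_2$ in two variables, of degree at most $\alpha$, with nonnegative coefficients and no constant term, such that $\Theta_1=\Theta_2=1$ has $\alpha^2$ nondegenerate solutions in $U$.*

*Proof.* Denote the variables by $\xi,\eta$, and put $s=(\xi+\eta)/2$ and $t=\xi-\eta$. Choose a polynomial $g$ of degree $\alpha$ with distinct real roots $t_1,\dots,t_\alpha$ such that the points $(s,t)=(1,t_j)$ lie in $U$. Set
$$H_1=s+s^2+\cdots+s^\alpha-\alpha+g(t).$$
Every nonconstant monomial in $\xi,\eta$ of degree at most $\alpha$ has a positive coefficient in $s+\cdots+s^\alpha$. After multiplying $g$ by a small positive number, the same is true of $H_1$, and $H_1(0,0)<0$.

For every $s$ near 1, the equation $H_1=0$ has $\alpha$ simple roots $t$, all giving points of $U$. Let $h$ have degree $\alpha$ and vanish at $\alpha$ distinct such values of $s$. Put $H_2=H_1+h(s)$, with $h$ scaled so that $H_2$ has the same coefficient signs as $H_1$.

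Then $H_1=H_2=0$ has $\alpha^2$ solutions in $U$. At each of them, the Jacobian determinant in $(s,t)$ is $-g'(t)h'(s)\ne0$. Take $\Theta_r=1+H_r/|H_r(0,0)|$. □

**Theorem 3.4.** *Let $n\ge4$. Then $N(3,n)\ge2^{n-4}$, and $N(m,n)\ge(m-3)^2(m-1)^{n-2}$ for $m\ge4$.*

*Proof.* Put $p=n-2$, and name the unknowns $x_1,\dots,x_p,y_1,y_2$. Let
$$(\alpha,\beta)=(d,d-2)\ \text{ if }d\ge3,\qquad(\alpha,\beta)=(1,1)\ \text{ if }d=2.$$
Write $S_i=x_1+\cdots+x_i$ and $\tau_i=x_i/S_i$. We assign one equation to each unknown.

*The equations of $x_3,\dots,x_p$.* We define open intervals $I_2,\dots,I_p\subset(0,1)$ containing $1/2$, starting from $I_2=(0,1)$. Given $I_i$ with $i<p$, choose a polynomial $g_i$ of degree $d$ with $d$ distinct roots in $I_i$. The expression $S_i^d\big(1+g_i(x_i/S_i)\big)$ is a form of degree $d$ in $x_1,\dots,x_i$. Scale $g_i$ down so that this form has positive coefficients. Assign to $x_{i+1}$ the equation
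$$x_{i+1}^d-S_i^d\big(1+g_i(x_i/S_i)\big)=0.\tag{3.3}$$
After division by $S_i^d$, it becomes
$$g_i(\tau_i)=\Big(\frac{\tau_{i+1}}{1-\tau_{i+1}}\Big)^d-1.\tag{3.4}$$
The right side vanishes at $\tau_{i+1}=1/2$. Choose $I_{i+1}$ so small that (3.4) has $d$ simple roots $\tau_i\in I_i$ for every $\tau_{i+1}\in I_{i+1}$.

*The equations of $y_1,y_2$.* Put $\xi=S_{p-1}$ and $\eta=x_p$, so that $\tau_p=\eta/(\xi+\eta)$. Apply Lemma 3.3 with degree $\alpha$ and
$$U=\{(\xi,\eta)\in\mathbb R^2_{++}:\eta/(\xi+\eta)\in I_p\}.$$
Assign to $y_r$ the equation
$$y_r^\alpha-y_r^\alpha\,\Theta_r(\xi/y_r,\eta/y_r)=0,\qquad r=1,2.\tag{3.5}$$
Its left side is a form of degree $\alpha$ whose only positive term is $y_r^\alpha$. By the implicit function theorem, $(1,1)$ has an open neighborhood $V\subset\mathbb R^2_{++}$ such that, for every $(y_1,y_2)\in V$, the system (3.5) has $\alpha^2$ nondegenerate solutions $(\xi,\eta)\in U$.

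*The equations of $x_1,x_2$.* Apply Lemma 3.3 with degree $\beta$ and the set $V$, and call the resulting polynomials $\Lambda_1,\Lambda_2$. Assign to $x_r$ the equation
$$x_r-x_r\Lambda_r(y_1,y_2)=0,\qquad r=1,2.\tag{3.6}$$

*Acyclicity.* The system (3.3), (3.5), (3.6) has the form (1.1), with $\mathbf b=\mathbf 0$ and with $\mathcal Z$-tensors whose diagonals are nonnegative. The off-diagonal terms of (3.6) have degrees $2,\dots,\beta+1$, and $\alpha$ is not among these numbers. In degree $\alpha$ we can therefore use the ordering $x_1,\dots,x_p,y_1,y_2$. In every other degree (3.5) has no terms, and we use $y_1,y_2,x_1,\dots,x_p$. So all coefficient tensors are acyclic.

*Counting.* The quantities $(y_1,y_2,\xi,\eta,\tau_{p-1},\dots,\tau_2)$ give a diffeomorphism from $\mathbb R^n_{++}$ onto $\mathbb R^4_{++}\times(0,1)^{p-2}$. Its inverse is obtained from $x_i=\tau_iS_i$ and $S_{i-1}=(1-\tau_i)S_i$. We solve in these coordinates.

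First, (3.6) divided by $x_r$ gives $\beta^2$ choices of $(y_1,y_2)\in V$. For each of them, (3.5) gives $\alpha^2$ choices of $(\xi,\eta)\in U$. Then (3.4) gives $d$ choices of $\tau_i\in I_i$ for $i=p-1,\dots,2$ in turn. At every resulting solution the Jacobian matrix is block triangular with invertible diagonal blocks. We obtain $\alpha^2\beta^2d^{n-4}$ nondegenerate positive solutions, and Lemma 2.2 completes the proof. □

Theorems 3.2 and 3.4 give (1.2). Together with Theorem 2.3, they have the following consequence.

**Corollary 3.5.** *For all $m\ge3$ and $n\ge4$,*
$$\tfrac1{16}(m-1)^n\le N(m,n)\le(m-1)^n.$$
*The ratio $N(m,n)/(m-1)^n$ tends to 1 as $n\to\infty$ for each even $m$. It also tends to 1 as $m\to\infty$, uniformly in $n\ge4$.*

## 4 Symmetric Systems

As in [5], an $\mathcal M$-equation is *symmetric* if every coefficient tensor is invariant under all permutations of its indices. We show that symmetry guarantees uniqueness exactly when $m=3$. The proof takes the squares of the unknowns as variables, a classical device for Dirichlet energies (see [1]). The cubic term is controlled by the following known consequence of Schur's inequality.

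**Lemma 4.1.** *For real $a,b,c$,*
$$\sigma(a,b,c):=\tfrac13\big(2ab+2bc+2ca-a^2-b^2-c^2\big)\le|abc|^{2/3},$$
*with equality if $a=b=c$.*

*Proof.* Put $A=|a|^{2/3}$, $B=|b|^{2/3}$ and $C=|c|^{2/3}$. Schur's inequality states that
$$A^3+B^3+C^3+3ABC\ge AB(A+B)+BC(B+C)+CA(C+A).$$
Now use $AB(A+B)\ge2(AB)^{3/2}\ge2ab$ and its two analogues. The equality case is immediate. □

**Theorem 4.2.** *A symmetric $\mathcal M$-equation with $m=3$ has exactly one positive solution, and the Jacobian matrix is positive definite there.*

*Proof.* Existence follows from Lemma 2.1. By symmetry, $\mathbf F=\nabla E$ for
$$E(\mathbf x)=\tfrac13\mathbf x^\top\mathcal A_3\mathbf x^2+\tfrac12\mathbf x^\top\mathcal A_2\mathbf x-\mathbf b^\top\mathbf x.$$
We claim that $W(\mathbf w)=E(\sqrt{w_1},\dots,\sqrt{w_n})$ is strictly convex on $\mathbb R^n_{++}$. Given $\mathbf h\ne\mathbf 0$, put $x_i=\sqrt{w_i}$, $r_i=h_i/(2w_i)$ and $u_i=x_ir_i$. The second derivative of $W$ in the direction $\mathbf h$ is
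$$\begin{aligned}D&=\mathbf u^\top\mathbf F'(\mathbf x)\mathbf u-\sum_iF_i(\mathbf x)x_ir_i^2\\&=\sum_{i,j,k}(\mathcal A_3)_{ijk}x_ix_jx_k\,\sigma(r_i,r_j,r_k)-\frac12\sum_{i,j}(\mathcal A_2)_{ij}x_ix_j(r_i-r_j)^2+\sum_ib_ix_ir_i^2.\end{aligned}\tag{4.1}$$
The contribution of $\mathcal A_2$ is nonnegative, and that of $\mathbf b$ is positive.

Put $z_i=x_i|r_i|^{2/3}$. Since the off-diagonal entries of $\mathcal A_3$ are nonpositive, Lemma 4.1 shows that the contribution of $\mathcal A_3$ is at least $\sum(\mathcal A_3)_{ijk}z_iz_jz_k$. Take $\mathbf v>\mathbf 0$ with $\mathcal A_3\mathbf v^2>\mathbf 0$, and write $z_i=v_it_i$. The inequality $t_it_jt_k\le(t_i^3+t_j^3+t_k^3)/3$ is an equality on the diagonal, so symmetry gives
$$\sum_{i,j,k}(\mathcal A_3)_{ijk}z_iz_jz_k\ge\sum_iv_i(\mathcal A_3\mathbf v^2)_it_i^3\ge0.$$
Thus $D>0$, and $W$ has at most one critical point. Its critical points correspond to the positive solutions, so uniqueness follows. At the solution, the first line of (4.1) gives $\mathbf u^\top\mathbf F'(\mathbf x)\mathbf u>0$ for all $\mathbf u\ne\mathbf 0$. □

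**Theorem 4.3.** *Let $m\ge4$ and $n\ge2$, and let $d_0$ be the largest odd integer not exceeding $m-1$. There is a symmetric $\mathcal M$-equation with $\mathcal A_k\mathbf 1^{k-1}>\mathbf 0$ for all $k$ that has at least $d_0^{\,n-1}$ positive solutions.*

*Proof.* Write
$$g(t)=\prod_{j=1}^{d_0}(t-j)=p(t)-r(t)-d_0!,$$
where $p$ contains the odd powers and $r$ the positive even powers. Both have nonnegative coefficients. Put $R(t)=\int_0^tr$ and $\Phi(t)=t+\cdots+t^d$. For positive parameters $\varepsilon,T,L$, define
$$\begin{aligned}F_1&=L\big(\Phi(x_1)-\Phi(T)\big)-\frac1T\sum_{i\ge2}R(x_i),\\F_i&=p(x_i)+\varepsilon\Phi(x_i)-\frac{x_1}Tr(x_i)-d_0!,\qquad i\ge2.\end{aligned}$$
This is the gradient of a polynomial of degree $m$ whose mixed terms are $-x_1R(x_i)/T$. Hence it has the form (1.1) with symmetric $\mathcal Z$-tensors and $\mathbf b>\mathbf 0$.

Choose $\varepsilon$ so small that $g+\varepsilon\Phi$ has $d_0$ simple positive roots. Then choose $T$ so large that $(\mathcal A_k\mathbf 1^{k-1})_i>0$ for all $k$ and all $i\ge2$. For large $L$ the same holds for $i=1$, so all tensors are nonsingular $\mathcal M$-tensors.

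As $L\to\infty$, the equation $F_1/L=0$ tends to $\Phi(x_1)=\Phi(T)$. The limiting system has $d_0^{\,n-1}$ nondegenerate positive solutions, with $x_1=T$ and each other $x_i$ a root of $g+\varepsilon\Phi$. They persist for large $L$. □

After row $i$ is divided by $b_i$, these equations satisfy the hypothesis of [4, Theorem 1] with $\mathbf v=\mathbf 1$. So a common positive vector does not imply uniqueness.

## 5 Convergence Analysis

Consider splittings $\mathcal A_k=\mathcal M_k-\overline{\mathcal M}_k$ in which $\mathcal M_k$ is a $\mathcal Z$-tensor and $\overline{\mathcal M}_k\ge0$. Write $\mathbf M(\mathbf x)=\sum_k\mathcal M_k\mathbf x^{k-1}$, and define $\overline{\mathbf M}$ likewise. By Proposition 1.1, $\mathcal M_m$ is a nonsingular $\mathcal M$-tensor. Lemma 2.1 therefore lets us define $\mathbf x_{l+1}$ as the least positive solution of
$$\mathbf M(\mathbf x_{l+1})=\overline{\mathbf M}(\mathbf x_l)+\mathbf b,\qquad\mathbf x_0=\mathbf 0.\tag{5.1}$$
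This covers the Jacobi-like and simplified Gauss-Seidel-like methods of [5], and their SOR-like method with $0<\omega\le1$. It also covers their Gauss-Seidel-like method if forward substitution always selects the least positive root.

Theorem 4.2 of [5] assumes that $\sum_k(k-1)\mathcal A_k\mathbf x_*^{k-1}>\mathbf b$. Without this assumption, the Bézout number controls the rate.

**Theorem 5.1.** *For every $\mathcal M$-equation, the iterates (5.1) increase to the least positive solution $\mathbf x_*$, and*
$$\|\mathbf x_*-\mathbf x_l\|_1=O\big(l^{-1/(d^n-1)}\big),$$
*with a constant depending on the equation and the splitting. The convergence is linear if $\mathbf x_*$ is nondegenerate, in particular for every symmetric equation with $m=3$.*

*Proof.* By Lemma 2.1, the iteration map is increasing and sends $\mathbf x_*$ to a vector not exceeding $\mathbf x_*$. Hence $\mathbf x_0\le\mathbf x_1\le\cdots\le\mathbf x_*$. The limit solves (1.1), so it equals $\mathbf x_*$.

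Put $E_l=\|\mathbf x_*-\mathbf x_l\|_1$. We have $-\mathbf F(\mathbf x_l)=\mathbf M(\mathbf x_{l+1})-\mathbf M(\mathbf x_l)$, and $\mathbf M$ is Lipschitz on bounded sets. Therefore
$$\|\mathbf F(\mathbf x_l)\|_1\le C(E_l-E_{l+1}).$$
Let $\mu$ be the multiplicity of $\mathbf x_*$, that is, the dimension of the algebra of convergent power series at $\mathbf x_*$ modulo $F_1,\dots,F_n$ (see [3, Chapter 4]). Theorem 2.3 gives $\mu\le d^n$. In a local algebra of dimension $\mu$, the $\mu$th power of the maximal ideal is zero. Thus each $(x_i-(\mathbf x_*)_i)^\mu$ is a combination of the $F_j$ with holomorphic coefficients near $\mathbf x_*$.

It follows that $E_l^\mu\le C'\|\mathbf F(\mathbf x_l)\|_1$ for large $l$, and hence $E_{l+1}\le E_l-cE_l^\mu$ for some $c>0$. If $\mathbf x_*$ is nondegenerate, then $\mu=1$ and the convergence is linear. If $\mu\ge2$, convexity of $t^{1-\mu}$ gives $E_{l+1}^{1-\mu}\ge E_l^{1-\mu}+(\mu-1)c$ as long as $E_{l+1}>0$. So $E_l=O(l^{-1/(\mu-1)})$. □

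For even $m$, the exponential dependence on $n$ is necessary. To see this, write $(t-1)^d=p(t)-r(t)-1$, where $p$ contains the odd powers and $r$ the positive even powers. Consider
$$p(x_i)-x_{i+1}r(x_i)=1\quad(1\le i<n),\qquad p(x_n)=p(1).\tag{5.2}$$
The idea of chaining multiple roots comes from the lower bound of Esparza, Kiefer and Luttenberger [8, Section 7] for Newton's method on positive polynomial systems.

**Theorem 5.2.** *Let $m\ge4$ be even, $n\ge2$, and $\kappa=(d-1)d^{n-2}$. Then (5.2) is an $\mathcal M$-equation whose only positive solution is $\mathbf 1$. Starting from $\mathbf 0$, the Jacobi-like method and the forward Gauss-Seidel-like, simplified Gauss-Seidel-like and SOR-like ($0<\omega\le1$) methods satisfy*
$$1-(\mathbf x_l)_1\ge\min\big\{\tfrac13,\ (2l+1)^{-1/\kappa}\big\}\qquad\text{for all }l\ge0.$$
*In particular, reducing the error below $1/3$ takes more than $(3^\kappa-1)/2$ steps.*

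*Proof.* All nonconstant terms of (5.2) have odd degree. In each odd degree the tensor is acyclic with positive diagonal, and the remaining tensors are zero. So (5.2) is an $\mathcal M$-equation by Lemma 2.2. The last equation forces $x_n=1$, and $x_{i+1}=1$ forces $(x_i-1)^d=0$.

Every off-diagonal term of row $i$ involves $x_{i+1}$. The four methods therefore reduce to
$$p\big((\mathbf x_{l+1})_i\big)-p\big((\mathbf x_l)_i\big)=-\omega F_i(\mathbf x_l),\tag{5.3}$$
with $\omega=1$ for the first three. Put $e_{i,l}=1-(\mathbf x_l)_i$. By Theorem 5.1, $e_{i,l}\in[0,1]$ and the left side of (5.3) is nonnegative. Thus, for $i<n$,
$$0\le-F_i(\mathbf x_l)=e_{i,l}^d-e_{i+1,l}\,r(1-e_{i,l})\le e_{i,l}^d.\tag{5.4}$$

Since $p'\ge d$ on $[0,1]$, we obtain $e_{i,l+1}\ge e_{i,l}(1-e_{i,l}^{d-1}/d)$. The function $(1-u/d)^{1-d}$ is convex on $[0,1]$, equals 1 at $u=0$, and is less than 3 at $u=1$. It is therefore at most $1+2u$. Taking $u=e_{i,l}^{d-1}$ gives $e_{i,l+1}^{1-d}\le e_{i,l}^{1-d}+2$. In particular,
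$$e_{n-1,l}\ge(2l+1)^{-1/(d-1)}.$$

Finally, $r(t)\ge\binom d2t^2>1$ for $t\ge2/3$. Hence (5.4) yields $e_{i,l}\ge\min\{1/3,\ e_{i+1,l}^{1/d}\}$. Applying this for $i=n-2,\dots,1$ proves the claim. □

## 6 Examples

**Example 6.1.** Uniqueness already fails for $m=3$ and $n=2$. The system
$$x_1^2+x_1-2x_2=4,\qquad5x_2^2-21x_1x_2+45x_2=8$$
has the positive solutions $(2,1)$, $(3,4)$ and $(4,8)$. Both coefficient tensors are acyclic with positive diagonal, so both are nonsingular $\mathcal M$-tensors.

The uniqueness proof in [5] uses the inequality $\sum_k\mathcal A_k(\gamma\mathbf x)^{k-1}<\mathbf b$ for a positive solution $\mathbf x$ and $0<\gamma<1$. This can fail because an individual vector $\mathcal A_k\mathbf x^{k-1}$ may have negative entries. Here, for $\mathbf x=(4,8)$ and $\gamma=1/8$, the second component of the sum is $39.5>8$.

**Example 6.2.** For $m=4$ and $n=6$, the system (5.2) is
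$$x_i^3+3x_i-3x_i^2x_{i+1}=1\quad(1\le i\le5),\qquad x_6^3+3x_6=4.$$
Here $\kappa=162$, so the Jacobi-like method has error at least $1/3$ for more than $10^{76}$ steps. On the other hand, summing (5.3) gives $\sum_l\|\mathbf F(\mathbf x_l)\|_1=24$. The stopping test $\|\mathbf F(\mathbf x_l)\|_2<10^{-4}$ is thus met for some $l\le240000$, when the first component is still at most $2/3$.

## 7 Conclusions

For $n\ge4$, we have determined the maximum number of positive solutions of a non-homogeneous $\mathcal M$-equation up to an absolute constant. It is asymptotic to the Bézout number when $m$ is even and $n\to\infty$, and when $m\to\infty$ with $n\ge4$. Symmetric equations of order three have a unique positive solution, to which the iteration (5.1) converges linearly. In every higher order, symmetry fails to guarantee uniqueness.

We have not determined $N(m,n)$ exactly, and we do not know whether $N(m,n)/(m-1)^n$ tends to 1 for fixed odd $m$. Our lower bound on the number of iterations is restricted to even $m$ and forward sweeps. In that case a gap remains between the exponents $(d-1)d^{n-2}$ and $d^n-1$.

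## References

[1] R. Benguria, H. Brezis and E.H. Lieb, The Thomas-Fermi-von Weizsäcker theory of atoms and molecules, *Comm. Math. Phys.* 79 (1981) 167–180.

[2] T.Ö. Çelik, V.A. Isoldi, I. Portakal and G. Zucal, Stable coexistence in ecologies and games, arXiv:2609.09286, 2026.

[3] D.A. Cox, J. Little and D. O'Shea, *Using Algebraic Geometry, 2nd edn.*, Springer, New York, 2005.

[4] S. Cui, Q. Zhao, G. Zhang, H. Jardón-Kojakhmetov and M. Cao, On the analysis of a higher-order Lotka-Volterra model: an application of $\mathcal S$-tensors and the polynomial complementarity problem, arXiv:2405.18333, 2024.

[5] M.-Y. Deng, W. Ding and X.-P. Guo, Modified splitting methods for solving non-homogenous multi-linear equations with $\mathcal M$-tensors, *Pac. J. Optim.* 18 (2022) 91–117.

[6] W. Ding, L. Qi and Y. Wei, $\mathcal M$-tensors and nonsingular $\mathcal M$-tensors, *Linear Algebra Appl.* 439 (2013) 3264–3278.

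[7] W. Ding and Y. Wei, Solving multi-linear systems with $\mathcal M$-tensors, *J. Sci. Comput.* 68 (2016) 689–715.

[8] J. Esparza, S. Kiefer and M. Luttenberger, Computing the least fixed point of positive polynomial systems, *SIAM J. Comput.* 39 (2010) 2282–2335.

[9] C.-H. Guo, Computing the extremal nonnegative solutions of the M-tensor equation with a nonnegative right side vector, arXiv:2210.15171, 2022.

[10] B. Sturmfels, On the number of real roots of a sparse polynomial system, in *Hamiltonian and Gradient Flows, Algorithms and Control*, Fields Inst. Commun. 3, Amer. Math. Soc., Providence, 1994, pp. 137–143.

[11] W. Yan, C. Ling, L. Ling and H. He, Generalized tensor equations with leading structured tensors, arXiv:1810.05870, 2018.
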